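# Altruistic Autonomy at Scale: Near-Optimal Algorithms for Best Equilibria on Shared Roads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autonomous vehicles can relieve congestion when their users accept routes somewhat slower than the quickest one. Bıyık, Lazar, Pedarsani and Sadigh showed that on $N$ parallel roads shared with selfish human drivers, with $|K|$ altruism levels, the best such equilibrium can be found in $O(|K|N^5)$ time. We give a deterministic algorithm that uses $\tilde O(|K|N+|K|^{2/3}N^{4/3})$ arithmetic operations. The bound drops to $\tilde O(|K|N)$ when the roads fall into a bounded number of headway classes. Under the Orthogonal Vectors Hypothesis, even deciding whether an altruistic equilibrium exists requires $(|K|N)^{1-o(1)}$ time. We also reduce the time for finding a robust best selfish equilibrium from $O(N^4)$ to $\tilde O(N^{4/3})$. Finally, we show that an altruism profile, discrete or not, affects the optimal cost only through a single number.

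## 1 Introduction

Autonomous vehicles change a road network in two ways. They keep shorter headways than human drivers, which raises capacity. Their users may also be persuaded to take a detour, which frees the direct roads for others. Bıyık et al. [1] combined the two effects in a model based on the fundamental diagram of traffic, where a congested road has both high latency and low flow. Their main theorem computes the equilibrium of least total latency in $O(|K|N^5)$ time by solving a linear program for each candidate equilibrium latency. *How much of this computation does a planner need?*

Each of these linear programs turns out to be a fractional knapsack problem, which already gives an $\tilde O(|K|N^2)$ algorithm. To go further we must evaluate a candidate without looking at every road. This is not immediate, because both the capacities of the roads and the order in which they should be filled change with the latency. Our key insight is that the order is governed by an arrangement of lines and the capacities by a Cauchy matrix. All candidates can therefore be evaluated together.

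We make the following contributions, whose proofs are in the supplementary materials.

- We show that every best altruistic equilibrium either minimizes the latency of human drivers or has its longest equilibrium road in free-flow.
- We compute a robust best selfish equilibrium in $\tilde O(N^{4/3})$ time and a best altruistic equilibrium in $\tilde O(|K|N+|K|^{2/3}N^{4/3})$ time.
- We improve these bounds to $\tilde O(N)$ and $\tilde O(|K|N)$ for a bounded number of headway classes.
- We prove a conditional lower bound of $(|K|N)^{1-o(1)}$, which holds already for one class.

**Related work.** The closest results are Theorems 3 and 4 of [1]. The journal version [2] retains their bounds of $O(N^4)$ and $O(|K|N^5)$, and we know of no later improvement. Our set of candidate latencies, and the rule that detour roads are filled in order, come from these papers. They build on Krichene et al. [3], who treat one vehicle type and place no limit on detours. Bounded detours are also studied in [4, 5], and autonomous agents that minimize social cost in [6]. However, in those three works latency increases with flow, so they do not cover the congested regime.

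Our algorithms combine several classical tools: the greedy knapsack rule [7], hierarchical cuttings as used for Hopcroft's problem and multilevel range searching [8, 9], fast multiplication by Cauchy matrices [10], and multipole-style expansions [11]. Our lower bound passes through the problem of translating points into a union of intervals, which is 3SUM-hard [12]. The idea of letting a translation select a pair of vectors appears in [13, 14]. We claim no novelty for that idea, only for its realization by roads and altruism levels.

## 2 Model and Problem Statement

**Traffic Flow on Mixed-Autonomy Roads.** We use the model of [1]. Road $i$ has length $d_i$, free-flow speed $v_i$ and jam density $\rho_i^{\max}$. Vehicles have length $L$. Human drivers keep headway $h_i$ and autonomous vehicles keep headway $\bar h_i\le h_i$. With human flow $x_i$ and autonomous flow $y_i$, the critical density and maximum flow are
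$$\rho_i^{\rm crit}=\frac{x_i+y_i}{(h_i+L)x_i+(\bar h_i+L)y_i},\qquad z_i^{\max}=v_i\rho_i^{\rm crit}.$$
Critical density lies below jam density, so $\rho_i^{\max}(\bar h_i+L)>1$. The flows are feasible if $x_i+y_i\le z_i^{\max}$. In free-flow the latency is $a_i=d_i/v_i$, and in congestion it is
$$\ell_i=d_i\left(\frac{\rho_i^{\max}}{x_i+y_i}+\frac{\rho_i^{\rm crit}-\rho_i^{\max}}{z_i^{\max}}\right).\tag{1}$$
An empty road, and any road with latency $a_i$, is in free-flow.

It is convenient to put
$$J_i=d_i\rho_i^{\max},\quad P_i=a_i\big(\rho_i^{\max}(h_i+L)-1\big),\quad Q_i=a_i\big(\rho_i^{\max}(\bar h_i+L)-1\big),$$
so that $P_i\ge Q_i>0$, and to define
$$\operatorname{load}_i(\ell)=\frac{(P_i+\ell)x_i+(Q_i+\ell)y_i}{J_i}.$$
Feasibility then reads $\operatorname{load}_i(a_i)\le1$, and (1) reads $\operatorname{load}_i(\ell_i)=1$. The load is nondecreasing in $\ell$. We also write
$$u_i(\ell)=\frac{J_i}{P_i+\ell},\qquad w_i(\ell)=\frac{J_i}{Q_i+\ell},\qquad r_i(\ell)=\frac{P_i+\ell}{Q_i+\ell},\qquad c_i=w_i(a_i).$$
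At latency $\ell$, road $i$ carries $u_i(\ell)$ units of purely human flow or $w_i(\ell)$ units of purely autonomous flow. One unit of human flow displaces $r_i(\ell)$ units of autonomous flow, so we call $r_i(\ell)$ the *exchange rate*.

**Headway Classes.** Two roads are in the same *class* if they have the same ratio $Q_i/P_i$. Let $R$ be the number of classes. If vehicles are bumper-to-bumper at jam density, this ratio is $\bar h_i/h_i$. In that case $R=1$ whenever each vehicle type keeps a fixed time gap, whatever the lengths and speeds of the roads. The experiments in [1] have $R\le2$.

**Network Objectives.** There are $N$ parallel roads with $a_1<\dots<a_N$, and we set $a_{N+1}=\infty$. A routing assigns feasible flows and a regime to each road and meets the demands $\bar x>0$ and $\bar y\ge0$. Its cost is $\sum_i(x_i+y_i)\ell_i$, and its *equilibrium latency* is $\ell=\min_i\ell_i$. The *longest equilibrium road* is the road of largest index with latency $\ell$.

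In a *Nash Equilibrium* (NE) all traffic has latency $\ell$. Its *robustness* is the largest multiple of $(\bar x,\bar y)$ that can be added to the longest equilibrium road, or zero if that road is congested. A *Robust Best Nash Equilibrium* (RBNE) maximizes robustness among the NE of least cost.

An autonomous user with altruism level $\kappa\in[1,\infty)$ accepts latency up to $\kappa\ell$. The *altruism profile* $\Phi(\kappa)$ is the volume of users with level at most $\kappa$. Let $V(t)$ be the autonomous flow on roads with latency at most $t$. A routing is an *Altruistic Nash Equilibrium* (ANE) if

1. all human traffic has latency $\ell$, and
2. $V(\kappa\ell)\ge\Phi(\kappa)$ for all $\kappa\ge1$.

In the notation of [1], $\Phi(\kappa)=\bar y\varphi(\kappa^+)$. The two definitions of ANE agree because $V$ is right-continuous. A *Best-case ANE* (BANE) is an ANE of least cost. We denote this cost by $C^*$, with $C^*=\infty$ if there is no ANE.

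For the algorithms the set $K$ of levels is finite, and the input lists $\Phi$ on $K$. By adding a level of volume zero we assume $1\in K$. Unless stated otherwise, time counts arithmetic operations and comparisons. The notation $\tilde O$ hides factors polylogarithmic in the number of inputs.

**Demonstrative Example.** Take two roads with $L=h_i=\bar h_i=\rho_i^{\max}=1$, speed $12$, and lengths $12$ and $48$. Then $a_1=1$, $a_2=4$, and road 1 carries $12/(1+\ell)$ at latency $\ell$. Let $\bar x=2$ and $\bar y=5$, with all autonomous users at level $2$. The demand does not fit on road 1, and nobody accepts road 2 until $\ell=2$. At $\ell=2$ the roads carry $4$ and $3$ units, for a cost of $20$. The best selfish equilibrium has $\ell=4$ and costs $28$. Theorem 1 below shows that no other latency needs to be compared.

## 3 Main Results

We first reduce the problem to the choice of the equilibrium latency. We then give the algorithms and the lower bound.

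**Altruism.** For $\ell\ge a_1$, let $E(\ell)=\{i:a_i\le\ell\}$ and $S(\ell)=\sum_{i\in E(\ell)}c_i$. The largest autonomous flow that fits beside the human drivers at latency $\ell$ is
$$Y(\ell)=\max\Big\{\sum_{i\in E(\ell)}\big(w_i(\ell)-r_i(\ell)x_i\big)\ :\ 0\le x_i\le u_i(\ell),\ \sum_{i\in E(\ell)}x_i=\bar x\Big\}.\tag{2}$$
We set $Y(\ell)=-\infty$ if the human drivers do not fit. Otherwise $Y(\ell)\ge0$. The capacity lost to human drivers and congestion is $D(\ell)=S(\ell)-Y(\ell)$. Define also
$$G(\ell)=\inf_{\kappa\ge1}\big(S(\kappa\ell)-\Phi(\kappa)\big),\qquad f(\ell)=\ell(\bar x+\bar y)+\int_\ell^\infty\big(\bar y+D(\ell)-S(t)\big)_+\,dt.$$

**Definition 1.** A latency $\ell\ge a_1$ is ***admissible*** if $D(\ell)\le G(\ell)$.

**Theorem 1.** *Let the altruism profile be arbitrary. An ANE exists if and only if some latency is admissible. In that case:*

1. *there is a least admissible latency $\ell_{\min}$, and it is the least equilibrium latency of any ANE;*
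2. *$C^*=\min_{\ell\ge\ell_{\min}}f(\ell)$, and every minimizer is admissible and equals $\ell_{\min}$ or some $a_m$;*
3. *every BANE has equilibrium latency $\ell_{\min}$ or has its longest equilibrium road in free-flow.*

*Remark 1.* The two case studies in [1] show that either alternative in part 3 can fail. Theorem 1 says that they never fail together. Moreover, $f$ does not depend on how altruism is distributed among the users, so the profile affects $C^*$ only through $\ell_{\min}$.

**Evaluating Many Latencies at Once.** Program (2) is solved by giving human drivers the roads with the lowest exchange rates. Let $\lambda^*$ be the least $\lambda$ with $\sum_{r_i\le\lambda}u_i\ge\bar x$. Here and in (3), sums range over $E(\ell)$ and all functions are evaluated at $\ell$. Then
$$Y(\ell)=\sum_{r_i\ge\lambda^*}w_i+\lambda^*\Big(\sum_{r_i<\lambda^*}u_i-\bar x\Big).\tag{3}$$

**Theorem 2.** *The values of $Y$ at any $M$ given latencies can be computed deterministically in time*
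$$\tilde O\big(\min\{N+RM,\ N+M+(NM)^{2/3}\}\big).$$

**Finding the Best-case Nash Equilibria.** We evaluate $Y$ at $a_1,\dots,a_N$ and take the first $a_m$ with $Y(a_m)\ge\bar y$. Maximizing robustness is then a linear program in two variables.

**Theorem 3.** *One can find an RBNE, or report that no NE exists, deterministically in $\tilde O(\min\{RN,\,N^{4/3}\})$ time.*

**Finding the Best-case Altruistic Nash Equilibria.** The following is our main result.

**Theorem 4.** *One can find a BANE, or report that no ANE exists, deterministically in time*
$$\tilde O\big(\min\{R|K|N,\ \ |K|N+|K|^{2/3}N^{4/3}\}\big).$$

The algorithm has four steps.

1. Sort the candidates $\Lambda=\{a_i/\kappa: 1\le i\le N,\ \kappa\in K\}\cap[a_1,\infty)$.
2. Compute $G$ on $\Lambda$ by a sweep, and $D$ on $\Lambda$ by Theorem 2.
3. Let $\ell_{\min}$ be the first admissible candidate, and stop if there is none. Minimize $f$ over $\ell_{\min}$ and the free-flow latencies above it.
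4. Build the routing for the minimizer.

Exact arithmetic may produce long numbers, so we also give a finite-precision version. The *$\delta$-widened network* is obtained by multiplying every $d_i$ and $v_i$ by $1+\delta$. This multiplies all capacities by $1+\delta$ and leaves $a_i$, $P_i$ and $Q_i$ unchanged. Let $C^*_\delta$ be its optimal cost. A *$\delta$-estimate* is a value $\tilde C$, possibly infinite, with $C^*_\delta\le\tilde C\le C^*$.

**Theorem 5.** *Suppose the $a_i$ are $H$-bit integers, the other inputs are ratios of $H$-bit integers, and $1/\delta$ is a positive integer. Then a $\delta$-estimate can be computed with $R|K|N\cdot\operatorname{poly}(H,\log(|K|N/\delta))$ bit operations.*

**The Product $|K|N$ Is Necessary.** In the Orthogonal Vectors problem we are given two sets of $\nu$ vectors in $\{0,1\}^g$ and ask for an orthogonal pair, one vector from each set. The *Orthogonal Vectors Hypothesis* (OVH) states that there is no $\nu^{2-\varepsilon}g^{O(1)}$ time algorithm for any $\varepsilon>0$. It follows from the Strong Exponential Time Hypothesis [15], and it is unaffected by the recent refutation of the 3SUM hypothesis [16].

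**Theorem 6.** *Assume OVH and fix $\gamma,\varepsilon>0$. No algorithm decides in $O(n^{1+\gamma-\varepsilon})$ time whether an instance with $N\le n$ and $|K|\le n^\gamma$ has an ANE. This holds even if $R=1$ and all numbers have $O(\log n)$ bits. The same bound holds for computing a $\delta$-estimate with $1/\delta=n^{O(1)}$.*

Thus Theorem 5 has the optimal exponent for bounded $R$. The reduction also works in the arithmetic model. If OVH holds in that model, then Theorem 4 has the optimal exponent whenever $R$ is bounded or $|K|\ge N$. In terms of the input size $N+|K|$, the exponent falls from $6$ to $2$ and can fall no further.

## 4 Discussion

**Summary.** The best altruistic equilibrium is found among at most $N+1$ latencies, and only one of them depends on the altruism profile. Evaluating all candidates together reduces the running time from $O(|K|N^5)$ to $\tilde O(|K|N+|K|^{2/3}N^{4/3})$. The term $|K|N$ is conditionally unavoidable.

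**Limitations and Future Directions.** When $R$ is large and $|K|<N$, our upper and lower bounds differ by a factor of up to $(N/|K|)^{1/3}$. We do not know whether a near-linear algorithm exists for one altruism level and arbitrary headways. Our exact bounds count arithmetic operations, and the algorithms have not been implemented. As in [1], the roads are parallel, and we do not address how traffic is steered to the chosen equilibrium.

## 5 Supplementary Materials

We first prove Theorems 1–5, each after the lemmas it needs. We then construct the hard instances for Theorem 6.

### 5.1 Proof of Theoretical Results

Note that $Y(\ell)$ is the maximum of $\sum y_i$ over nonnegative flows on $E(\ell)$ with $\sum x_i=\bar x$ and $\operatorname{load}_i(\ell)\le1$ for every $i$.

**Lemma 1.** *If an ANE has equilibrium latency $\ell$, then $\ell$ is admissible and the cost is at least $f(\ell)$. If the cost equals $f(\ell)$, then every road in $E(\ell)$ has latency $\ell$.*

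*Proof.* Let $i\in E(\ell)$. If road $i$ is congested, then $\operatorname{load}_i(\ell)\le\operatorname{load}_i(\ell_i)=1$. If it is in free-flow, then $a_i=\ell$, and $\operatorname{load}_i(\ell)\le1$ by feasibility. All human traffic uses $E(\ell)$, so the autonomous flow on $E(\ell)$ is at most $Y(\ell)$. Every other road has latency at least $a_i$ and flow at most $c_i$. Hence
$$V(t)\le\min\{\bar y,\ S(t)-D(\ell)\}\qquad(t\ge\ell).\tag{4}$$
Together with $V(\kappa\ell)\ge\Phi(\kappa)$, this shows that $\ell$ is admissible. The cost is $\ell(\bar x+\bar y)+\int_\ell^\infty(\bar y-V(t))\,dt$, which is at least $f(\ell)$ by (4).

Both sides of (4) are right-continuous. If the cost equals $f(\ell)$, we therefore have $V(\ell)=\min\{\bar y,Y(\ell)\}$. All traffic on $E(\ell)$ then has latency $\ell$. A road in $E(\ell)$ with larger latency would be both congested and empty, which is impossible. ∎

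**Lemma 2.** *(a) $G$ is nondecreasing, and $D$ is nondecreasing on each interval $[a_m,a_{m+1})$.*

*(b) If $\ell$ is admissible, $\ell'>\ell$ and $D(\ell')\ge D(\ell)$, then $f(\ell')>f(\ell)$.*

*Proof.* (a) The first claim holds because $S$ is nondecreasing. On $[a_m,a_{m+1})$ both $E$ and $S$ are constant, while the set of flows with loads at most one shrinks as $\ell$ grows.

(b) Letting $\kappa\to\infty$ in the definition of $G$ gives $\bar y+D(\ell)\le S(a_N)$, so $f(\ell)$ is finite. Since $D(\ell)\le S(\ell)$, the integrand of $f(\ell)$ is at most $\bar y$. Thus
$$f(\ell')-f(\ell)\ge(\ell'-\ell)(\bar x+\bar y)-(\ell'-\ell)\bar y>0.\qquad∎$$

Let $\ell_{\rm NE}$ be the least $\ell$ with $Y(\ell)\ge\bar y$, or $\infty$ if there is no such $\ell$. By Lemma 2(a) it is well defined, and if finite it equals some $a_m$.

**Lemma 3.** *(a) An NE exists if and only if $\ell_{\rm NE}<\infty$. In that case, given $\ell_{\rm NE}$, an RBNE can be built in $\tilde O(N)$ time. It has latency $\ell_{\rm NE}$ and cost $f(\ell_{\rm NE})$.*

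*(b) Given an admissible $\ell\le\ell_{\rm NE}$, an ANE with equilibrium latency $\ell$ and cost $f(\ell)$ can be built in $\tilde O(N)$ time.*

*Proof.* (a) An NE with latency $\ell$ is an ANE with $V(\ell)=\bar y$. By (4) it has $\ell\ge\ell_{\rm NE}$, and its cost is $\ell(\bar x+\bar y)$.

Now let $\ell_{\rm NE}=a_m$, and take all loads at $a_m$. Consider nonnegative flows on roads $1,\dots,m-1$ with loads at most one. Let $\Omega$ be the set of their totals $(\sum x_i,\sum y_i)$ that lie in $[0,\bar x]\times[0,\bar y]$. We have $(\bar x,\bar y)\notin\Omega$. This is clear for $m=1$, and for $m>1$ the contrary would give $Y(a_{m-1})\ge\bar y$.

Choose such flows so that the remaining demand, placed on road $m$, has the least load. This load is at most one because $Y(a_m)\ge\bar y$. The remaining demand is nonzero, so every road $i<m$ has load exactly one. Otherwise we could move some flow from road $m$ to road $i$. Making these roads congested and leaving the others in free-flow gives an NE with latency $a_m$. Its cost $a_m(\bar x+\bar y)=f(a_m)$ is the least possible.

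Every NE of this cost has latency $a_m$, yields a point of $\Omega$, and so uses road $m$ in free-flow. Its robustness is
$$\frac{1-\operatorname{load}_m(a_m)}{\bar x/u_m(a_m)+\bar y/w_m(a_m)},$$
which our choice maximizes.

To find this routing, sort roads $1,\dots,m-1$ by exchange rate. Filling them with human flow in this order traces the largest possible autonomous total as a concave piecewise linear function of the human total. The set $\Omega$ is the region under this graph, clipped to the box, so it is a polygon with $O(N)$ vertices. We take the best vertex, assign its human flow greedily, and put its autonomous flow in the remaining room.

(b) The case $\ell=\ell_{\rm NE}$ follows from (a). Otherwise $0\le Y(\ell)<\bar y$. Solve (2) greedily and set $y_i=w_i(\ell)-r_i(\ell)x_i$ on $E(\ell)$. These roads have load one at $\ell$, so they are feasible and can be run at latency $\ell$. Place the other autonomous users on the remaining roads in order of index, in free-flow, up to $c_i$ on road $i$. They fit because $\bar y+D(\ell)\le S(a_N)$. Now (4) holds with equality. The routing is therefore an ANE, by admissibility, and it costs $f(\ell)$. ∎

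**Proof of Theorem 1.** By Lemma 1, an ANE gives an admissible latency. Conversely, suppose admissible latencies exist, and let a sequence $t_j$ of them decrease to their infimum $\ell_{\min}$. For large $j$ and every $\kappa$, Lemma 2(a) gives
$$D(\ell_{\min})\le D(t_j)\le S(\kappa t_j)-\Phi(\kappa).$$
Since $S$ is right-continuous, $\ell_{\min}$ is admissible. If $\ell_{\rm NE}$ is finite, it is admissible by Lemmas 3(a) and 1. So $\ell_{\min}\le\ell_{\rm NE}$, and Lemma 3(b) provides an ANE with equilibrium latency $\ell_{\min}$. This proves the existence claim and part 1.

Let $\mathcal L=\{\ell_{\min}\}\cup\{a_m:a_m>\ell_{\min}\}$. Take any $\ell\ge\ell_{\min}$ with $f(\ell)\le f(\ell_{\min})$. Lemma 2(b) implies $D(\ell)\le D(\ell_{\min})$. Let $\ell'$ be the largest element of $\mathcal L$ not exceeding $\ell$. Then $\ell'$ and $\ell$ lie in the same interval $[a_m,a_{m+1})$, so
$$D(\ell')\le D(\ell)\le D(\ell_{\min})\le G(\ell_{\min})\le G(\ell').$$
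Thus $\ell'$ is admissible, and by Lemma 2(b) we have $f(\ell')<f(\ell)$ unless $\ell'=\ell$. It follows that $f$ attains its minimum over $[\ell_{\min},\infty)$, and that every minimizer is an admissible element of $\mathcal L$.

No minimizer exceeds $\ell_{\rm NE}$, because $f(\ell)\ge\ell(\bar x+\bar y)>f(\ell_{\rm NE})$ for $\ell>\ell_{\rm NE}$. By Lemma 3(b) the minimum is the cost of an ANE, and by Lemma 1 no ANE costs less. This proves part 2.

Finally, the equilibrium latency $\ell$ of a BANE must be a minimizer, and its cost must equal $f(\ell)$. If $\ell\ne\ell_{\min}$, then $\ell=a_m$ for some $m$. Road $m$ has latency $a_m$ by Lemma 1, and all later roads are slower. This proves part 3. ∎

For Theorem 2 we use two published results. A line *crosses* a cell if it meets the cell's interior.

*Hierarchical cuttings* [8, 9]. There is a constant $b>1$ with the following property. For a multiset of $m$ lines and $1\le q\le m$, one can compute deterministically, in $O(mq)$ time, subdivisions $\Xi_0,\dots,\Xi_k$ of the plane with $k=\lceil\log_bq\rceil$. The only cell of $\Xi_0$ is the plane. For $j\ge1$, $\Xi_j$ consists of $O(b^{2j})$ closed, possibly unbounded triangles, and each cell of $\Xi_{j-1}$ is a union of $O(1)$ of them. Each cell of $\Xi_j$ is crossed by at most $m/b^j$ lines, and these lines are listed.

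*Polynomial arithmetic* [17, Chapters 8–10]. Two real polynomials of degree at most $n$ can be multiplied in $\tilde O(n)$ operations. Such a polynomial can be evaluated at $m$ points in $\tilde O(n+m)$ operations.

A *block* is a nonempty product set $A\times B$, and its *size* is $|A|+|B|$. Put $T(n,m)=(nm)^{2/3}+n+m$. The next lemma is the usual construction for Hopcroft's problem. We include the proof because we need a form that can be iterated.

**Lemma 4.** *Given $n$ points and $m$ nonvertical lines, with repetitions allowed, the point–line pairs can be partitioned into blocks on each of which the relative position (above, on or below) is constant. The running time and the sum of $T(|A|,|B|)$ over all blocks are both $O(T(n,m)\log(n+m))$.*

*Proof.* We call the larger of these two quantities the *work*. Build a hierarchical cutting with parameter $q$, and assign each point to a nested sequence of cells containing it.

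Let $\Delta\in\Xi_j$, with $j\ge1$, have $n_\Delta$ points. Consider the lines that cross its parent but not $\Delta$. Each has a constant position relative to each relatively open face of $\Delta$. The pairs formed by these lines and the points of $\Delta$ therefore split into $O(1)$ blocks. By Hölder's inequality, level $j$ contributes at most a constant times
$$\sum_{\Delta\in\Xi_j}T(n_\Delta,m/b^{j-1})=O\big((nm)^{2/3}+n+mb^j\big).$$
The work so far is $O(((nm)^{2/3}+n)\log(2q)+mq)$. A pair is left over exactly when its line crosses the last cell of its point.

If $q=m$, at most $n$ pairs are left over, and we make each a block. Since $(nm)^{2/3}\le n+m^2$, the work is $O((n+m^2)\log(n+m))$. By point–line duality, work $O((m+n^2)\log(n+m))$ is also possible. These two bounds settle the cases $n\ge m^2$ and $m\ge n^2$.

In the remaining case take $q=(n^2/m)^{1/3}$, so that $1<q<m$ and $q^2<n$. Split the points of each last cell into as few groups of at most $\lceil n/q^2\rceil$ points as possible. There are $O(q^2)$ groups, each with at most $m/q$ lines left over. Since $(n/q^2)^2=m/q$, the dual construction handles one group with work $O((m/q)\log(n+m))$. The lemma follows because $mq=(nm)^{2/3}$. ∎

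Now fix $M$ latencies and let $\Gamma=\min\{N+RM,\,T(N,M)\}$.

**Lemma 5.** *Suppose each latency $\ell$ is given an interval $I_\ell$. In $\tilde O(\Gamma)$ time one can partition*
$$\{(i,\ell):a_i\le\ell,\ r_i(\ell)\in I_\ell\}$$
*into blocks of total size $\tilde O(\Gamma)$. In the same time one can compute, for every $\ell$, the sums of $u_i(\ell)$ and of $w_i(\ell)$ over the roads paired with $\ell$.*

*Proof.* Represent road $i$ by the line $\mu=P_i-\lambda Q_i$ in the $(\lambda,\mu)$-plane. Then $r_i(\ell)-\lambda$ has the same sign as
$$(P_i-\lambda Q_i)-(\lambda-1)\ell.\tag{5}$$
Comparing $r_i(\ell)$ with an endpoint $\lambda$ of $I_\ell$ thus amounts to comparing this line with the point $(\lambda,(\lambda-1)\ell)$. The condition $a_i\le\ell$ compares the line $\mu=a_i$ with the point $(0,\ell)$. Apply Lemma 4 to the first of these three conditions and keep the blocks that satisfy it. Repeat inside each kept block for the second condition, and then for the third. The time and total size are $\tilde O(T(N,M))$.

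For the other bound, note that $r_i(\ell)$ is nondecreasing in $P_i$ within a class. So $I_\ell$ selects consecutive roads in the order of $P_i$, and binary search locates them. Build a two-dimensional range tree on the pairs $(P_i,a_i)$ of each class. Each road lies in $O(\log^2N)$ canonical sets, and the roads paired with $\ell$ form a disjoint union of $O(R\log^2N)$ canonical sets. Each canonical set, with the latencies that use it, gives a block. The time and total size are $\tilde O(N+RM)$.

For a block $A\times B$, add the fractions $J_i/(P_i+t)$, $i\in A$, along a balanced binary tree. This expresses their sum as a polynomial divided by $\prod_{i\in A}(P_i+t)$. Evaluate the numerator and denominator on $B$, where the denominator is positive. This takes $\tilde O(|A|+|B|)$ time. Do the same with $Q_i$, and add the results over all blocks. ∎

**Proof of Theorem 2.** We first verify (3). For any $\lambda$ and any $x$ feasible in (2),
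$$\sum(w_i-r_ix_i)=\sum\big(w_i+(\lambda-r_i)x_i\big)-\lambda\bar x\le\sum_{r_i\ge\lambda}w_i+\lambda\Big(\sum_{r_i<\lambda}u_i-\bar x\Big).\tag{6}$$
For $\lambda=\lambda^*$ equality is attained by filling the roads with $r_i<\lambda^*$ and placing the remaining human flow on the roads with $r_i=\lambda^*$.

One use of Lemma 5, with $I_\ell=\mathbb R$, identifies the latencies with $Y(\ell)=-\infty$, and we discard them. Once every $\lambda^*$ is known, two more uses evaluate (3). It remains to find the thresholds.

Given one trial value $\lambda$ for each $\ell$, two uses of Lemma 5 compute all the sums $\sum_{r_i\le\lambda}u_i$ and $\sum_{r_i<\lambda}u_i$. We have $\lambda<\lambda^*$ exactly when the first sum is below $\bar x$, and $\lambda>\lambda^*$ exactly when the second is at least $\bar x$. Call this simultaneous comparison a *probe*.

For each unresolved $\ell$ we keep an open interval $I_\ell$ containing $\lambda^*$, initially $\mathbb R$. A road $i\in E(\ell)$ is *active* if $r_i(\ell)\in I_\ell$. Some road is always active, since $\lambda^*$ is an exchange rate. We show how to halve the number of active roads for all $\ell$ at once.

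Partition the active pairs into blocks by Lemma 5. For a block $A\times B$ with $|A|\ge2$, compute a cutting with $q=2$ for the lines of the roads in $A$. Its last level has $O(1)$ cells. For $\ell\in B$, the line $\mu=(\lambda-1)\ell$ meets these cells in closed intervals of $\lambda$ that cover $\mathbb R$. Call their endpoints *splitters* for $\ell$. If $A=\{i\}$, use the single splitter $r_i(\ell)$ instead.

An open interval without splitters contains $r_i(\ell)$ for at most $|A|/2$ roads $i\in A$. This is clear for $|A|=1$. For $|A|\ge2$, the corresponding part of the line $\mu=(\lambda-1)\ell$ lies in one cell. If the interval contains $r_i(\ell)$, then (5) changes sign on it, so the line of road $i$ crosses that cell. At most $|A|/2$ lines do so.

There are $\tilde O(\Gamma)$ splitters in total and $O(N)$ for each $\ell$. Sort them and run all the binary searches together, using $O(\log N)$ probes. For each $\ell$ this either finds $\lambda^*$ or shrinks $I_\ell$ to an open interval without splitters. In the second case the number of active roads is at least halved. After $O(\log N)$ such phases every threshold is known, and the total time is $\tilde O(\Gamma)$. ∎

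**Proof of Theorem 3.** Theorem 2 with $M=N$ gives $Y(a_1),\dots,Y(a_N)$ and hence $\ell_{\rm NE}$. Now apply Lemma 3(a). ∎

**Proof of Theorem 4.** Since $1\in K$, $S$ is nondecreasing and $\Phi$ is constant between levels,
$$G(\ell)=\min_{\kappa\in K}\big(S(\kappa\ell)-\Phi(\kappa)\big).$$
The set $\Lambda$ contains every $a_i$ and every point above $a_1$ at which one of these terms changes. From one point of $\Lambda$ until just before the next, and beyond the last, $G$ is constant and $D$ is nondecreasing. So $\ell_{\min}\in\Lambda$ whenever it exists.

Sweep $\Lambda$ in increasing order, keeping the $|K|$ terms in a heap. At $a_i/\kappa$ the term for $\kappa$ increases by $c_i$. This gives $G$ on $\Lambda$ in $\tilde O(|K|N)$ time. Theorem 2 with $M\le|K|N$ gives $D$ on $\Lambda$ within the claimed bound.

Given $D(\ell)$, binary search finds where the integrand of $f(\ell)$ vanishes. Since $\int_0^tS=\sum_{a_i\le t}c_i(t-a_i)$, prefix sums then give $f(\ell)$ in logarithmic time. By Theorem 1, step 3 finds an admissible $\ell$ with $f(\ell)=C^*$. The proof of that theorem shows $\ell\le\ell_{\rm NE}$, so Lemma 3(b) builds a BANE. ∎

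**Proof of Theorem 5.** Call a quantity *small* if it is bounded by $\operatorname{poly}(H,\log(|K|N/\delta))$. Round $J_i$ and $P_i$ to dyadic rationals with relative error at most $\delta/20$. If a rounded value $P$ lies in $[2^e,2^{e+1})$, put $p=3\cdot2^{e-1}$ and expand
$$\frac1{P+\ell}=\sum_{k\ge0}\frac{(p-P)^k}{(p+\ell)^{k+1}}.$$
The ratio of this series is at most $1/3$ in absolute value, and only $O(H)$ values of $e$ occur. Truncate it at relative error $\delta/20$, and multiply by the rounded $J_i$ and by $1+\delta/2$. We obtain
$$\tilde u_i(\ell)=\sum_k\alpha_{ik}\beta_k(\ell)\in[u_i(\ell),(1+\delta)u_i(\ell)],$$
where the $\alpha_{ik}$ are dyadic. The number of terms and all bit lengths are small. Define $\tilde w_i$ in the same way, and choose dyadic $\tilde c_i\in[c_i,(1+\delta)c_i]$ of small bit length.

We use the range-tree blocks of Lemma 5 with the exact exchange rates. By first adding the $\alpha_{ik}$ over $A$, we compute the sums of $\tilde u_i$ and $\tilde w_i$ for a block $A\times B$ exactly, with a small number of bit operations per element of $A$ and $B$.

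Define $\tilde\lambda$ and $\tilde Y$ as in (3), using $\tilde u_i$ and $\tilde w_i$. Set $\tilde Y=-\infty$ if $\sum\tilde u_i<\bar x$. For $\ell\in\Lambda$ the exchange rates are ratios of $O(H)$-bit integers. So $O(H)$ bisection probes isolate $\tilde\lambda$ from all other rates, and one more range query reads it off.

Let $Y_\delta$ be the value of (2) in the widened network. Then $Y\le\tilde Y\le Y_\delta$. The first inequality follows from (6) with $\lambda=\tilde\lambda$. For the second, the greedy assignment with capacities $\tilde u_i$ is feasible in the widened network. It leaves room at least $\tilde Y$ on the roads with $r_i\ge\tilde\lambda$.

Both the admissibility of $\ell$ and the value $f(\ell)$ depend on the capacities only through the function
$$t\mapsto S(t)-D(\ell)=Y(\ell)+\sum_{\ell<a_i\le t}c_i\qquad(t\ge\ell).$$
Increasing this function preserves admissibility and does not increase $f(\ell)$. Its version built from $\tilde Y$ and $\tilde c_i$ lies between those of the original and widened networks. Using that version, return the least value of $f$ over the admissible points of $\Lambda$, computed as in the proof of Theorem 4, or $\infty$ if there are none.

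The result is at most $C^*$, because $\Lambda$ contains an optimal latency whenever an ANE exists. It is at least $C^*_\delta$ by Theorem 1 for the widened network. The prefix sums involve only dyadic numbers, so all bit lengths remain small. ∎

### 5.2 Hard Instances

**Proof of Theorem 6.** Let $\alpha^0,\dots,\alpha^{n_1-1}$ and $\beta^0,\dots,\beta^{n_2-1}$ be vectors in $\{0,1\}^g$, with coordinates $k=1,\dots,g$. Put $W=n_1n_2$, and give the pair $(i,j)$ the *code* $in_2+j$. The codes are exactly $0,\dots,W-1$. With $b^*=2W(g+1)$, define
$$\mathcal A=\{2Wk+in_2:\alpha^i_k=1\}\cup\{b^*+W\},\qquad \mathcal B=\{2Wk-j:\beta^j_k=1\}\cup\{b^*\}.$$
The difference between an element of $\mathcal A$ and an element of $\mathcal B$ lies in $[0,W-1]$ exactly when both come from the same coordinate $k$. It is then the code of a pair with $\alpha^i_k=\beta^j_k=1$. Hence a code $t$ belongs to an orthogonal pair if and only if
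$$t+b\notin\mathcal A\quad\text{for all }b\in\mathcal B.\tag{7}$$

*The roads.* List $\mathcal A$ as $e_1<\dots<e_N$ and put $Z=4We_N$. Let $L=h_i=\bar h_i=\rho_i^{\max}=1$, so that $P_i=Q_i=a_i$, $r_i=1$ and $R=1$. Any positive $a_i$ and $c_i$ can be realized by taking $v_i=2c_i$ and $d_i=a_iv_i$. We choose
$$a_1=Z,\quad c_1=2Z,\qquad a_i=Z+e_{i-1}+1,\quad c_i=e_i-e_{i-1}\quad(i\ge2).$$
Let $\sigma(z)$ be the least element of $\mathcal A$ greater than $z-1$, or $e_N$ if there is none. Then
$$S(Z+z)=2Z-e_1+\sigma(z)\qquad(z\ge0).$$
At latency $Z+t$, congestion on road 1 wastes capacity
$$\theta(t)=c_1-w_1(Z+t)=t-\frac{t^2}{2Z+t}.$$
This function is increasing for $t\ge0$. For $0\le t\le W$ and $b\in\mathcal B$, the choice of $Z$ gives
$$t-\tfrac18\le\theta(t)\le t,\qquad 0\le tb/Z\le\tfrac14.\tag{8}$$

*The users.* Let $\bar x=1$ and $\Phi(1)=0$. For each $b\in\mathcal B$ create the level $\kappa_b=1+b/Z$, with
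$$\Phi(\kappa_b)=2Z-e_1+b-\tfrac12.$$
These values are positive and increasing in $b$. Set $\bar y=\Phi(\kappa_{b^*})$. For $\ell=Z+t$ we have
$$S(\kappa_b\ell)-\Phi(\kappa_b)=\sigma(t+b+tb/Z)-b+\tfrac12.\tag{9}$$

*An orthogonal pair gives an ANE.* Let $t$ be its code and let $\ell=Z+t$. Since $e_1\ge2W$, only road 1 lies in $E(\ell)$. The human drivers fit on it, so $D(\ell)=1+\theta(t)\le t+1$ and $D(\ell)\le S(\ell)-\Phi(1)$. For every $b\in\mathcal B$, the integer $t+b$ is less than $e_N$ and is not in $\mathcal A$. Thus $\sigma(t+b)\ge t+b+1$, and (9) is at least $t+\frac32$. So $\ell$ is admissible, and an ANE exists by Theorem 1.

*An ANE gives an orthogonal pair.* We prove this for the $\delta$-widened network, for any $0\le\delta\le1/(16S(a_N))$. Let $\ell=Z+t$ be admissible there. Human drivers use up one unit of capacity, and widening adds at most $\frac1{16}$ in total. With $S$ and $\theta$ still referring to the original network, admissibility implies
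$$\Phi(\kappa_b)\le S(\kappa_b\ell)-\theta(t)-1+\tfrac1{16}.$$
By (9),
$$\theta(t)\le\sigma(t+b+tb/Z)-b-\tfrac7{16}\qquad\text{for all }b\in\mathcal B.\tag{10}$$
Taking $b=b^*$ gives $\theta(t)\le W-\frac7{16}<\theta(W-\frac14)$. Hence $t<W-\frac14$, and $\tau=\lfloor t+\frac14\rfloor$ is a code.

Suppose $\tau+b\in\mathcal A$ for some $b\in\mathcal B$. By (8) we have $t+b+tb/Z<\tau+b+1$, so the value of $\sigma$ in (10) is at most $\tau+b$. This gives $\theta(t)\le\tau-\frac7{16}$. However, (8) also gives $\theta(t)\ge t-\frac18\ge\tau-\frac38$, a contradiction. So $\tau$ satisfies (7).

An orthogonal pair therefore exists if and only if the instance has an ANE. For $\delta=1/(16S(a_N))$, this is also equivalent to any $\delta$-estimate being finite.

*Running time.* The instance has $N\le n_1g+1$ and $|K|\le n_2g+2$. Its numbers, and $\delta$, are ratios of integers bounded by a polynomial in $n_1n_2g$. It can be written down in near-linear time.

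We may assume $\varepsilon<\min\{1,\gamma\}$ and $g\ge2$. Put $\mu=\max\{1,\gamma\}$. Given two sets of $\nu$ vectors, split the first into groups of at most $\lceil\nu^{1/\mu}\rceil$ vectors and the second into groups of at most $\lceil\nu^{\gamma/\mu}\rceil$, using as few groups as possible. There are $O(\nu^{2-(1+\gamma)/\mu})$ pairs of groups. Each pair gives an instance with $N\le n$ and $|K|\le n^\gamma$, where $n=\nu^{1/\mu}g^{O(1)}$. An $O(n^{1+\gamma-\varepsilon})$ algorithm for either task would solve all of them in $\nu^{2-\varepsilon/\mu}g^{O(1)}$ time, contradicting OVH. ∎
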